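# Winner-Take-All Block Allocation with Weight Decay Separates Any Number of Linear Sources at Low Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that several unknown sources take turns producing a time series, and that each incoming block of data is given irrevocably to the predictor which fits it best. We prove that this competition separates the sources with probability one, from any initial weights, provided there are at least as many predictors as sources. The sources are linear, are drawn independently for each block, and have independent inputs from a log-concave class containing the Gaussian law. Predictors are retrained by least squares, with a prescribed, exponentially small weight decay towards generic anchors near a point outside the convex hull of the sources. The block length must exceed a polynomial bound free of the input dimension. It must also be at most a constant multiple of $\log(1/\sigma)$, where $\sigma>0$ is the level of the Gaussian noise. Counterexamples show that neither restriction on the block length can be removed.

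## 1 Introduction

A switching time series can be segmented without labels by letting predictive modules compete for its data [2, 3]. In the parallel scheme, the module with the smallest error receives the new data and is retrained on everything it has received. Petridis and Kehagias [1] asked whether every source ends up with a module of its own. They obtained this for two sources, assuming that the allocation probabilities are functions of one specialization count, with suitable limits. They did not derive that assumption from a training law, and their argument for more sources was informal.

The question recurs in switched system identification, where minimum-error allocation is combined with recursive least squares [4], and in clustered federated learning, where whole blocks are allocated [6]. With many sources, the guarantees for such schemes and for EM require initial weights close to the truth [5, 6, 7]. Global convergence of an on-line soft allocation scheme is known for two sources [8]. Many sources can be learned by other algorithms, with finite-sample guarantees [9, 10]; for instance, [9] locates the sources by a moment method before any competition starts. These results leave open whether the competition itself finds the sources.

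Here we prove that it does, for linear sources with exogenous log-concave inputs, long enough blocks, very low noise and a suitable weight decay (Theorem 1). There is no initialization phase, annealing or restart, and only an upper bound on the number of sources is needed. To our knowledge this is the first almost sure global convergence theorem for winner-take-all least squares with an arbitrary number of sources.

The obstacle is that one module may serve two sources while another receives almost nothing. We show that such a state is unstable. The curvature of the loss in a module's weights has a positive part, controlled by the probability that the module wins, and a negative part, carried by the boundary of that event. By isoperimetry, the second exceeds the first by a factor of order $\sqrt B$ for blocks of length $B$, even when winning is exponentially unlikely.

Several ingredients have precedents. Boundary terms occur in the analysis of $k$-means [12, 13], and the weight decay resembles leaky learning [11]. Using the loss as an approximate supermartingale, and the repulsion of nearby modules, are familiar from on-line quantization [14, 15]. Avoidance of unstable equilibria goes back to [16]. We prove the version we need by coupling two trajectories, an idea used for smooth optimization in [17].

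## 2 Parallel Data Allocation

There are $K\ge2$ sources $\theta_1,\dots,\theta_K\in\mathbb R^d$. The series arrives in blocks of $B$ observations,
$$Y_t=X_t\theta_{Z_t}+\sigma\xi_t,\qquad t=1,2,\dots$$
Here $\Pr(Z_t=i)=\pi_i$, the $B\times d$ matrix $X_t$ has i.i.d. rows with a fixed law, and $\xi_t$ is standard normal in $\mathbb R^B$. All these variables are independent. Only $(X_t,Y_t)$ is observed.

There are $m\ge K$ modules. Module $j$ has weights $w_j\in\mathbb R^d$ and a fixed *anchor* $z_j\in\mathbb R^d$. Given a decay rate $\varepsilon\in(0,1)$, the algorithm is as follows.

> Choose an initial state: weights $w_1(0),\dots,w_m(0)$ and a number $n_0>0$.
>
> For $t=1,2,\dots$
>
> 1. Give block $t$ to module $J_t=\arg\min_j|Y_t-X_tw_j(t-1)|$, with ties going to the smallest index.
> 2. For every $j$, let $w_j(t)$ be the vector $v$ which minimizes
> $$\frac1B\sum_{s\le t,\ J_s=j}|Y_s-X_sv|^2+n_0|v-w_j(0)|^2+\varepsilon t\,|v-z_j|^2 .$$

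As in [1], $N_{ij}(t)$ counts the blocks from source $i$ given to module $j$ up to time $t$.

For a generic block, append $\xi$ to $X$ as a last column to obtain $\tilde X$. For $a,b\in\mathbb R^{d+1}$ put $\langle a,b\rangle_X=\langle\tilde Xa,\tilde Xb\rangle/B$ and $|a|_X^2=\langle a,a\rangle_X$. Regard $\mathbb R^d$ as a subspace of $\mathbb R^{d+1}$, and let $e_0$ be the extra unit vector.

In the configuration $w=(w_1,\dots,w_m)$, the mean square error of module $j$ on a block from source $i$ is $|a_{ij}|_X^2$, where
$$a_{ij}=w_j-\theta_i-\sigma e_0 .$$
Let $A_{ij}$ be the event that module $j$ wins such a block. Put $P_{ij}=\Pr(A_{ij})$ and $p_j=\sum_i\pi_iP_{ij}$. Define the loss $L$ and the field $g=(g_1,\dots,g_m)$ by
$$L(w)=\sum_i\pi_i\,\mathbb E\min_j|a_{ij}|_X^2+\varepsilon\sum_j|w_j-z_j|^2,$$
$$\langle g_j(w),u\rangle=\sum_i\pi_i\,\mathbb E\big[1_{A_{ij}}\langle a_{ij},u\rangle_X\big]+\varepsilon\langle w_j-z_j,u\rangle\qquad(u\in\mathbb R^d).\tag{1}$$
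Let $D$ be the set of configurations in which the $w_j$ are distinct.

## 3 Convergence

**Results.** We make two assumptions, with a parameter $\kappa\ge m$.

**A1** A row of $X$ has mean zero, identity covariance and a log-concave density. It is distributed as the image of a standard normal vector under a $\kappa$-Lipschitz map.

**A2** We have $\pi_i\ge1/\kappa$ and $|\theta_i|\le1$. The origin is at distance at least $1/\kappa$ from the convex hull of the sources. For $i\ne k$, the sine of the angle between $\theta_i$ and $\theta_k$ is at least $1/\kappa$.

A1 covers Gaussian inputs and inputs uniform on a cube. The origin enters A2 only because the anchors will lie near it, and it can be moved to any point $z$ by replacing $Y$ with $Y-Xz$. Thus, for arbitrary distinct sources in dimension $d\ge2$, almost every $z$ outside their convex hull gives A2 for some $\kappa$, after a change of the unit of $Y$.

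Let $C_0$ be a sufficiently large absolute constant. The parameters will satisfy, for some $M$,
$$M\ge C_0\kappa^3,\qquad B\ge M^{50},\qquad \varepsilon=M^{-B},\qquad 0<\sigma\le\varepsilon^8.\tag{2}$$
Call $w\in D$ *specialized* if, after renumbering the modules,
$$|w_i-\theta_i|<6\kappa\varepsilon\quad\text{and}\quad P_{ii}>1-\varepsilon\qquad(i=1,\dots,K).$$

**Theorem 1** *Assume A1, A2 and (2). There is $r>0$ such that the following holds for every initial state and for Lebesgue-almost every choice of anchors with $|z_j|<r$. With probability one, $w(t)$ converges to a specialized configuration $w^*$, and $N_{ij}(t)/t\to\pi_iP_{ij}(w^*)$ for all $i,j$.*

In particular, after renumbering,
$$\lim_{t\to\infty}\frac{\sum_{k\ne i}N_{ki}(t)}{N_{ii}(t)}\le2\kappa\varepsilon\qquad(i=1,\dots,K).$$
The other $m-K$ modules together receive a fraction at most $\varepsilon$ of the data, so the scheme also reveals $K$. For fixed $M$ and $\sigma$, the admissible block lengths are $M^{50}\le B\le\log(1/\sigma)/(8\log M)$. They do not depend on $d$, so a block may be far too short to determine its source. A noise-free series can be treated by adding Gaussian noise of size $\sigma$ to it.

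Theorem 1 rests on the following property of the loss, which is $C^2$ on $D$ by Lemma 1 below.

**Theorem 2** *Assume A1, A2 and (2), and let all anchors be zero. If $w\in D$, $\nabla L(w)=0$ and $\nabla^2L(w)$ is positive semidefinite, then $w$ is specialized.*

**Preliminaries.** The letters $c,C$ denote positive absolute constants, and $C'$ may depend on all the parameters. A row $x$ of $\tilde X$ again satisfies A1. We use four standard facts, in which $a,b$ are unit vectors.

* **F1** [18]. The density of $\langle x,a\rangle$ is at most $1$, and at least $c$ on $[-c,c]$. Its fourth moment is at most $C$. If $a\perp b$, the density of $(\langle x,a\rangle,\langle x,b\rangle)$ is at most $C$. For any $a,b$, it follows that $\langle a,b\rangle_X$ has mean $\langle a,b\rangle$ and variance at most $C/B$.
* **F2**. Since $\tilde Xa$ has density at most $1$, we have $\Pr(|a|_X\le\tau)\le(C\tau)^B$. By Gaussian concentration [19], $|a|_X$ deviates from its mean by more than $s$ with probability at most $2e^{-cBs^2/\kappa^2}$.
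* **F3**. For Lipschitz $f(\tilde X)$ we have $\mathbb E|f-\mathbb Ef|\le C\kappa\,\mathbb E|\nabla f|$. This is the Gaussian $L^1$ Poincaré inequality [19], transported by the map in A1.
* **F4** [20]. A nonzero polynomial $f(\tilde X)$ of degree at most two satisfies $\Pr(|f|\le\eta\|f\|_{L^2})\le C\sqrt\eta$.

By F2 and (2), every $a\neq0$ satisfies
$$\Pr\big(|a|_X/|a|\notin[2M^{-5},M/2]\big)\le\varepsilon^4/M.\tag{3}$$
By F1, (3) and the Cauchy–Schwarz inequality, for any event $E$ and any $a,b$,
$$\mathbb E[1_E|a|_X|b|_X]\le C|a||b|\sqrt{\Pr(E)},\qquad \mathbb E[1_E|a|_X^2]\le(M^2\Pr(E)+\varepsilon^2)|a|^2.\tag{4}$$
Let $R_i$ be the event that $|a|_X/|a|\in[M^{-5},M]$ for all $a\in\{a_{i1},\dots,a_{im},e_0\}$. Then $\Pr(R_i)\ge1-\varepsilon^4$.

**Lemma 1** *(a) For all $w,h$, we have $L(w+h)\le L(w)+2\langle g(w),h\rangle+2|h|^2$.*

*(b) Let $f(X,Y)$ be a polynomial and $J(w)$ the winning module. Then $\mathbb E[1_{J(w)=j}f]$ is $C^1$ on $D$, and locally in $D$ we have $\mathbb E[1_{J(w)\ne J(w')}|f|]\le C'|w-w'|$. In particular $L$ is $C^2$ on $D$, with $\nabla L=2g$.*

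*Proof.* For (a), use at $w+h$ the allocation which is optimal at $w$.

For (b), condition on $X$ and the source, and put $y_j=Xw_j$. Module $j$ wins when the Gaussian vector $Y$ lies in the Voronoi cell of $y_j$. When the centres move, the face between cells $j$ and $k$ has normal speed
$$\big(\langle y-y_j,\dot y_j\rangle-\langle y-y_k,\dot y_k\rangle\big)/|y_j-y_k|$$
at its point $y$. The derivative of the conditional expectation is therefore a sum of face integrals, continuous in the centres while these are distinct (compare [12]).

Take absolute values inside these integrals and replace each face by its whole hyperplane. The result is at most a polynomial in $|X|$ times $\max_{j\ne k}|X(w_j-w_k)|^{-1}$. By F2 this bound has a locally bounded second moment on $D$, so it is uniformly integrable.

Along a short segment in $D$ the centres stay distinct for almost every $X$. Integrating along the segment and averaging over $X$ gives the $C^1$ property. It also gives the second claim, because the winner can change only if a face passes over $Y$. Finally, ties have probability zero on $D$, so $\nabla L=2g$ there. ∎

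The next lemma says that nearby modules repel each other.

**Lemma 2** *Let the anchors be zero and $w_j\ne w_k$. For every source $i$,*
$$|g_j|+|g_k|+2|w_j-w_k|\ \ge\ c\,\pi_i\,|a_{ij}+a_{ik}|\,P_{ij}^3/\sqrt B .$$

*Proof.* Write $w_j-w_k=\eta u$ with $\eta>0$ and $|u|=1$, and put $b_i=(a_{ij}+a_{ik})/2$. Since $|a_{ij}|_X^2-|a_{ik}|_X^2=2\eta\langle b_i,u\rangle_X$, the polynomial $f_i=\langle b_i,u\rangle_X$ is nonpositive on $A_{ij}$ and nonnegative on $A_{ik}$. Hence
$$\langle g_k-g_j,u\rangle=\sum_l\pi_l\,\mathbb E\Big[1_{A_{lj}\cup A_{lk}}\big(|f_l|-\tfrac\eta2|u|_X^2\big)\Big]-\varepsilon\eta\ \ge\ \pi_i\,\mathbb E[1_{A_{ij}}|f_i|]-2\eta .$$
By F1, $\mathbb Ef_i^2\ge\mathbb E[\langle x,b_i\rangle^2\langle x,u\rangle^2]/B\ge c|b_i|^2/B$. By F4, $|f_i|\ge cP_{ij}^2|b_i|/\sqrt B$ outside an event of probability at most $P_{ij}/2$. ∎

The main estimate says that a module which wins a source only some of the time gains negative curvature from it.

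**Lemma 3** *Let $w\in D$ and $|w_j-\theta_i|\ge2M^6\sigma$. Move $w_j$ alone, in the direction $u=(w_j-\theta_i)/|w_j-\theta_i|$. The second derivative of $L$ is at most*
$$4\varepsilon+2M^2p_j-\pi_i\sqrt B\,M^{-17}\big(P_{ij}(1-P_{ij})-2\varepsilon^4\big).$$

*Proof.* For each source $l$ put $U_l=\min_{k\ne j}|a_{lk}|_X^2-|a_{lj}|_X^2$ and $V_l=2\langle a_{lj},u\rangle_X$. Replacing $w_j$ by $w_j+su$ changes the winning error on source $l$ by
$$U_l^+-(U_l-sV_l-s^2|u|_X^2)^+\ \le\ U_l^+-(U_l-sV_l)^++s^2|u|_X^2\,1_{U_l>sV_l}.$$
Add the bounds for $s$ and $-s$, and use the identity
$$(U-sV)^++(U+sV)^+-2U^+=(s|V|-|U|)^+\qquad(s>0).$$
Since $\Pr(U_l=0)=0$, (4) shows that the second derivative is at most $4\varepsilon+2M^2p_j-\pi_i\Gamma$, where
$$\Gamma=\liminf_{s\downarrow0}s^{-2}\,\mathbb E(s|V_i|-|U_i|)^+\ \ge0 .$$

We first bound the probability of a near tie from below. Each of the $m+1$ ratios defining $R_i$ is $B^{-1/2}$-Lipschitz in $\tilde X$. Hence there is an $M^5B^{-1/2}$-Lipschitz function $\chi$, with values in $[0,1]$, which vanishes outside $R_i$ and equals $1$ when all the ratios lie in $[2M^{-5},M/2]$. Put
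$$f=\min_{k\ne j}\log|a_{ik}|_X-\log|a_{ij}|_X,\qquad F_\tau=\chi\cdot\min(1,f^+/\tau).$$
On $R_i$ we have $|\nabla f|\le2M^5B^{-1/2}$. With $E_\tau=R_i\cap\{0<f<\tau\}$, (3) gives
$$\mathbb E|\nabla F_\tau|\le M^5B^{-1/2}\big(\varepsilon^4+2\Pr(E_\tau)/\tau\big).$$
As $\tau\downarrow0$, $F_\tau$ tends to $\chi1_{f>0}$, which is within $\varepsilon^4$ of $1_{A_{ij}}$ in $L^1$. So $\mathbb E|F_\tau-\mathbb EF_\tau|$ has a limit which is at least $2P_{ij}(1-P_{ij})-2\varepsilon^4$. Since $C\kappa\le M$ and $M^6\le\sqrt B$, F3 yields
$$\liminf_{\tau\downarrow0}\Pr(E_\tau)/\tau\ \ge\ \sqrt B\,M^{-6}\big(P_{ij}(1-P_{ij})-2\varepsilon^4\big).\tag{5}$$

Now write $a=a_{ij}$. On $R_i$ the hypothesis gives $\sigma|e_0|_X\le|a|_X/2$, and so
$$V_i=2\langle a,a+\sigma e_0\rangle_X/|w_j-\theta_i|\ \ge\ |a|_X^2/|a| .$$
On $E_\tau$, for small $\tau$, we have $|U_i|=(e^{2f}-1)|a|_X^2\le3\tau|a|_X^2$. With $s=4\tau|a|$ it follows that, on $E_\tau$,
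$$s|V_i|-|U_i|\ \ge\ \tau|a|_X^2\ \ge\ \tau M^{-10}|a|^2 .$$
Thus $\Gamma\ge M^{-11}\liminf\Pr(E_\tau)/\tau$, and (5) completes the proof. ∎

**Proof of Theorem 2.** Say that module $j$ *owns* source $i$ if $P_{ij}>1-1/M$. A source has at most one owner. Say that module $j$ is *idle* if $p_j<\varepsilon M^{-4}$.

*Step 1: idle modules lie near the origin, and owners lie near the convex hull.* The equation $\langle g_j,w_j\rangle=0$ and (4) give
$$\varepsilon|w_j|^2=\tfrac1B\mathbb E[1_{J=j}\langle Y-Xw_j,Xw_j\rangle]\le\tfrac1{4B}\mathbb E[1_{J=j}|Y|^2]\le M^2p_j+\varepsilon^2 .$$
So an idle module has $|w_j|\le2/M$.

An owner has $p_j\ge1/(2\kappa)$. Let $\bar\theta_j=\sum_i\pi_iP_{ij}\theta_i/p_j$, a point of the convex hull. By (1) and the variance bound in F1, $p_j|w_j-\bar\theta_j|\le C(|w_j|+2)/\sqrt B$. Hence $|w_j-\bar\theta_j|\le1/M$, and so $1/(2\kappa)\le|w_j|\le3/2$.

*Step 2: every module is idle or an owner.* Suppose that $j$ is neither. Choose $i$ with $\pi_iP_{ij}\ge p_j/\kappa$. Since $1-P_{ij}\ge1/M$ and $\varepsilon\le M^4p_j$, the bound in Lemma 3 is at most
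$$(5M^4-\sqrt B\,M^{-19})\,p_j<0 .$$
The Hessian is positive semidefinite, so the hypothesis of Lemma 3 must fail. Therefore $|a_{ij}|\le3M^6\sigma$.

Some $k\ne j$ has $|a_{ik}|\le M^6|a_{ij}|$, since otherwise $j$ would win on all of $R_i$ and own source $i$. Thus $|w_j-w_k|\le M^{13}\sigma$. By A2, distinct sources are at least $\kappa^{-2}$ apart, so $|a_{lj}+a_{lk}|\ge\kappa^{-2}$ for $l\ne i$. Lemma 2 then gives
$$P_{lj}^3\le C\sqrt B\,\kappa^3M^{13}\sigma\le\varepsilon^7\qquad(l\ne i).$$
Take $u=w_j/|w_j|$ in (1) and apply (4). We obtain $\varepsilon|w_j|\le|a_{ij}|+C\varepsilon^{7/6}$. This is impossible, because $|w_j|\ge|\theta_i|-|a_{ij}|\ge1/(2\kappa)$.

*Step 3: there are at least $K$ owners.* If no module is idle, this follows from $m\ge K$. Otherwise let $j$ be idle and put $\beta=1/(8\kappa^2)$. We claim that each line $\mathbb R\theta_i$ has an owner within distance $\beta$.

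Suppose that this fails for some $i$. The vector $a_{ij}$ is within $3/M$ of $-\theta_i$, so its direction $\hat a$ is within $6\kappa/M$ of that of $-\theta_i$. For each owner $k$ we have $|a_{ik}|\le3$, and $a_{ik}$ is at distance more than $\beta$ from $\mathbb R\theta_i$. By (2), it is at distance at least $\beta/2$ from $\mathbb R\hat a$. By F1, for $\tau\le c$, a row $x$ satisfies
$$|\langle x,\hat a\rangle|\le\tau\quad\text{and}\quad|\langle x,a_{ik}\rangle|>2\tau\ \text{ for all owners }k$$
with probability at least $c\tau-C\kappa\tau^2/\beta$. This is at least $c\kappa^{-3}$ when $\tau$ is a small multiple of $\kappa^{-3}$.

If all $B$ rows satisfy these inequalities, then $j$ beats every owner, because $|a_{ij}|\le2$. By Step 2 the block then goes to an idle module. So the idle modules win with total probability at least $\kappa^{-1}(c\kappa^{-3})^B\ge\varepsilon/\kappa$. By definition this total is below $\kappa\varepsilon M^{-4}$. The contradiction proves the claim.

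An owner has norm at least $1/(2\kappa)$. If it were within $\beta$ of two of the lines, the sine of the angle between them would be at most $4\kappa\beta<1/\kappa$, contrary to A2. So the $K$ lines give $K$ different owners.

*Step 4: the owners are accurate.* By Step 3 there are exactly $K$ owners, each owning one source. Renumber so that module $i$ owns source $i$. Let $\eta=\max_{i\le K}|w_i-\theta_i|$ be attained at $j$, and write $w_j-\theta_j=\eta u$ with $|u|=1$. Equation (1) reads
$$\pi_j\eta=\pi_j\,\mathbb E[1_{A_{jj}^c}\langle a_{jj},u\rangle_X]-\sum_{i\ne j}\pi_i\,\mathbb E[1_{A_{ij}}\langle a_{ij},u\rangle_X]-\varepsilon\langle w_j,u\rangle .$$
Each event here has probability below $1/M$, and on $A_{ij}$ we have $|a_{ij}|_X\le|a_{ii}|_X$. By (4), $\pi_j\eta\le C(\eta+\sigma)/\sqrt M+2\varepsilon$. It follows that $\eta\le\sigma+4\kappa\varepsilon\le5\kappa\varepsilon$.

Every module other than $i$ is now at distance at least $\kappa^{-2}/2$ from $\theta_i$. On $R_i$ we therefore have $|a_{ik}|_X>M^{-6}$ for all $k\ne i$. Markov's inequality gives $1-P_{ii}\le\varepsilon^4+M^{12}|a_{ii}|^2<\varepsilon$. ∎

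**Proof of Theorem 1.** Write $g^z=g^0-\varepsilon z$ to show the dependence on the anchors. The Hessian of $L$ does not depend on $z$. We take $r\le1$.

*Step 1: the equilibria.* Comparing $w_j(t)$ with $z_j$ in the training objective gives
$$\limsup_t\ \varepsilon|w_j(t)-z_j|^2\le\mathbb E|Y-Xz_j|^2/B\le5$$
almost surely. Zeros of $g^z$ obey the same bound, by the computation in Step 1 above. So it suffices to work in the compact set where all $|w_j|\le4/\sqrt\varepsilon$.

No sequence $w^n\in D$ with $g^0(w^n)\to0$ can converge to a point $w\notin D$. To see this, take a maximal group of two or more modules which coincide in $w$. Their common Voronoi cell has positive probability, since $Y$ has a positive density given $X$. Along a subsequence, some member $j$ of the group has $P_{1j}(w^n)$ bounded away from zero. Lemma 2, applied to $j$ and another member $k$, gives a contradiction because $|a_{1j}+a_{1k}|\ge2\sigma$.

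Consequently, for small $r$, $|g^z|$ is bounded below at points of $D$ close to the complement of $D$. The zeros of $g^z$ in $D$ thus lie in a fixed compact subset of $D$.

The specialized configurations form an open set. After reducing $r$, the Hessian has a negative eigenvalue at every zero of $g^z$ in $D$ which is not specialized. Otherwise a limit as $z\to0$ would contradict Theorem 2.

Sard's theorem applies to the $C^1$ map $g^0:D\to\mathbb R^{md}$. So for almost every $z$ the zeros of $g^z$ in $D$ are nondegenerate, and hence finite in number. Fix such a $z$, and write $g=g^z$. Excluding another null set, assume that for each $t\ge1$ the vectors $n_0w_j(0)+\varepsilon tz_j$ are distinct.

*Step 2: convergence.* Almost surely $w(t)\in D$ for all $t\ge1$. Two modules which have won nothing are distinct by the choice of $z$. For any other pair, fix the inputs, the sources and one of the finitely many allocation histories. The difference of their weights is then a nonconstant affine function of the noise, which vanishes with probability zero.

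Put
$$S_j(t)=(n_0+\varepsilon t)I+\tfrac1B\sum_{s\le t}1_{J_s=j}X_s^TX_s .$$
The normal equations give $w_j(t)=w_j(t-1)-S_j(t)^{-1}G_j(t)$, where
$$G_j(t)=\tfrac1B1_{J_t=j}X_t^T(X_tw_j(t-1)-Y_t)+\varepsilon(w_j(t-1)-z_j)$$
has conditional mean $g_j(w(t-1))$ given the past $\mathcal F_{t-1}$. We also have
$$\|S_j(t+1)^{-1}-S_j(t)^{-1}\|\le\|S_j(t+1)-S_j(t)\|/(n_0+\varepsilon t)^2 .$$
So Lemma 1(a) gives, with $g$ evaluated at $w(t)$,
$$\mathbb E[L(w(t+1))\mid\mathcal F_t]\le L(w(t))-2\sum_jg_j^TS_j(t)^{-1}g_j+\frac{C'(1+|w(t)|^2)}{(n_0+\varepsilon t)^2}.\tag{6}$$
The Robbins–Siegmund theorem [21] says that, in such an inequality for a nonnegative process, the subtracted terms are almost surely summable if the added terms are. Since $S_j(t)=O(t)$, we obtain $\sum_t|g(w(t))|^2/t<\infty$.

For large $t$, $|w(t)-w(t-1)|\le C'(1+|X_t|^2+|Y_t|^2)/t$. By the strong law, the steps tend to zero, and $w$ moves by at most $C'\lambda+o(1)$ between times $t$ and $(1+\lambda)t$.

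Suppose that a limit point were not a zero of $g$ in $D$. Then $|g|$ would be bounded below at nearby points of $D$, and each of infinitely many visits would add a fixed amount to $\sum|g|^2/t$. So all limit points lie in a finite set, and $w(t)$ converges to a zero $w^*\in D$. Lemma 1(b) and the strong law for martingales give $N_{ij}(t)/t\to\pi_iP_{ij}(w^*)$.

*Step 3: linearization at an unstable zero.* Fix a zero $w^*$ whose Hessian has a negative eigenvalue. It remains to show that $\Pr(w(t)\to w^*)=0$.

The state $q(t)=(S_j(t)/t,\ S_j(t)w_j(t)/t)_{j\le m}$ is a time-dependent Markov chain, and $w$ is a smooth function of $q$. With $\omega=(X,Y)$,
$$q(t)=q(t-1)+\tfrac1t\big(H(w(t-1),\omega_t)-q(t-1)\big),$$
$$H_j(w,\omega)=\big(\tfrac1B1_{J=j}X^TX+\varepsilon I,\ \ \tfrac1B1_{J=j}X^TY+\varepsilon z_j\big).$$
If $w(t)\to w^*$, then almost surely $q(t)\to q^*=\mathbb EH(w^*,\omega)$.

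By Lemma 1(b), the mean field $\mathbb EH-q$ is $C^1$ near $q^*$. Let $T$ be its Jacobian there. In the coordinates $\Sigma_j=S_j/t$ and $w_j$, the $w_j$-component of the field is $-\Sigma_j^{-1}g_j(w)$. So in these coordinates $T$ is block triangular, with diagonal blocks $-\frac12\Sigma^{-1}\nabla^2L$ and $-I$, where $\Sigma=\operatorname{diag}(\Sigma_j)$. Its eigenvalues are real and nonzero, and at least one is positive. Write $\Delta=\Delta_u+\Delta_s$ for the splitting of a vector into unstable and stable parts.

A left eigenvector for a positive eigenvalue vanishes on the stable subspace and has the form $\sum_j\langle\phi_j,\delta w_j\rangle$, with some $\phi_k\neq0$. Its value on $H(w^*,\omega)-q^*$ is $-\sum_j\langle\phi_j,\Sigma_j^{-1}G_j\rangle$. For almost every $X$, this is nonconstant as $Y$ ranges over the interior of cell $k$. Hence there are blocks $\omega^1,\omega^2$ in the support, each with a unique winner, such that
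$$h=H(w^*,\omega^1)-H(w^*,\omega^2)\quad\text{has}\quad h_u\ne0 .$$

Choose an inner product which makes the two subspaces orthogonal and satisfies $\langle\Delta_u,T\Delta_u\rangle\ge\lambda|\Delta_u|^2$ and $\langle\Delta_s,T\Delta_s\rangle\le0$, for some $\lambda>0$. Put
$$\psi(\Delta)=|\Delta_u|-\tfrac12|\Delta| .$$
Scale down the inner product on the stable subspace so that $\psi(h)>0$.

*Step 4: coupled trajectories separate.* Drive two copies of the chain with the same blocks from time $t_0$ on, and let $\Delta$ be their difference. Suppose that both lie in a small ball $\mathcal U$ around $q^*$. Then $t$ times the next increment of $\Delta$ has mean $T\Delta+o(|\Delta|)$, the error being uniform as $\mathcal U$ shrinks. By Lemma 1(b), its second moment is at most $C'|\Delta|$.

Use the convexity of $|\Delta_u|$ and the inequality $|\Delta+y|\le|\Delta|+\langle\Delta,y\rangle/|\Delta|+|y|^2/(2|\Delta|)$. When $\psi(\Delta)>0$, they show that the increment $\delta\psi$ satisfies, conditionally on the past,
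$$\mathbb E\,\delta\psi\ge\frac{\lambda|\Delta|}{8t}-\frac{C'}{t^2},\qquad\mathbb E(\delta\psi)^2\le\frac{C'|\Delta|}{t^2}.\tag{7}$$
Let $\alpha=C_1/t_0$ and $\Phi(\psi)=\alpha/\max(\alpha,\psi)$. For $\psi>\alpha$ and every real $y$,
$$\Phi(\psi+y)\le\Phi(\psi)-\alpha y/\psi^2+4y^2/\psi^2,$$
as one checks separately for $y\ge-\psi/2$ and $y<-\psi/2$.

Take $C_1$ large, independently of $t_0$. Since $|\Delta|\ge\psi$, (7) shows that $\Phi(\psi)$ is a supermartingale until $\psi\le\alpha$ or a copy leaves $\mathcal U$. Say that a copy is *captured* if it stays in $\mathcal U$ and converges to $q^*$. If both copies are captured, $\Phi$ reaches $1$. Therefore
$$\psi(\Delta(t_0))\ge4C_1/t_0\quad\Longrightarrow\quad\Pr(\text{both are captured})\le1/4.\tag{8}$$

*Step 5: conclusion.* Take small neighbourhoods $\Omega_1,\Omega_2$ of $\omega^1,\omega^2$. Start two copies from the same state near $q^*$ at a large time $t$. Feed one of them $n$ blocks from $\Omega_1$ and the other $n$ blocks from $\Omega_2$. Their difference is then $n/(t+n)$ times a vector close to $h$. We may therefore fix $n$ so that the hypothesis of (8) holds at $t_0=t+n$ for all such blocks. Let $p=\min_l\Pr(\Omega_l)^n>0$.

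Suppose that $\Pr(q(t)\to q^*)>0$. By Lévy's zero–one law, there are arbitrarily large times $t$, and states arbitrarily close to $q^*$, from which capture has probability above $1-p/4$. Each $\Omega_l^n$ then contains a sequence leading to a state from which capture has probability above $3/4$. From these two states both copies are captured with probability above $1/2$, contradicting (8).

There are finitely many zeros, so the limit is almost surely specialized. ∎

## 4 Counterexamples

Let the anchors be zero. Call a compact set $\mathcal K$ of configurations a *trap* if $\min_{\mathcal K}L<\min_{\partial\mathcal K}L$ and, throughout $\mathcal K$, some two sources have the same nearest module. The inequality persists for all sufficiently small anchors.

**Lemma 4** *Let $\mathcal K$ be a trap and let the anchors be sufficiently small. If $w(0)$ minimizes $L$ on $\mathcal K$, the probability that $w(t)$ ever leaves $\mathcal K$ tends to zero as $n_0\to\infty$.*

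*Proof.* Inequality (6) does not use (2). Let $\ell=\min_{\mathcal K}L$, and choose $\eta>0$ so that $L\ge\ell+\eta$ within distance $\eta$ of $\partial\mathcal K$. Stop the process when it leaves $\mathcal K$.

As $n_0\to\infty$, $\sum_t(n_0+\varepsilon t)^{-2}\to0$. By Chebyshev's inequality, the probability of any step longer than $\eta$ is then $o(1)$. By (6), the expected stopped loss is at most $\ell+o(1)$, uniformly in $t$. Since $L\ge0$, it is also at least $\ell+\eta\Pr(\text{exit by time }t)-o(1)$. ∎

**Group A: short blocks.** No fixed block length serves for all sources. This includes the value $B=1$ used in [1].

**Theorem 3** *For every $B\ge1$ there are $K=2B+8$ equiprobable sources with standard normal inputs, satisfying A2 for some $\kappa$, with the following property. For $m=K$, a trap exists for all sufficiently small $\sigma,\varepsilon>0$.*

*Proof.* Let $n=B+4$, and let $e_1,\dots,e_n,u$ be orthonormal. Take the sources $e_i\pm\delta u$, with $\delta$ small. Halving them gives A2 and does not affect the argument. By continuity it suffices to treat $\sigma=\varepsilon=0$.

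Let $V(v)=\sum_i|v-e_i|^{-B}$ and $\bar e=\frac1n\sum_ie_i$. Then $\nabla V(\bar e)=0$. The Hessian at $\bar e$ is a positive multiple of $(B+2)\Pi-(n-1)I$, where $\Pi$ projects onto the span of the vectors $e_i-\bar e$. It is negative definite. Fix a small $\rho$ such that $\bar e$ is the only maximizer of $V$ on the closed ball of radius $\rho$ around it, and put
$$\mathcal K=\{w:\ |w_i-e_i|\le\delta^{5/4}\ \ (i\le n),\quad|w_j-\bar e|\le\rho\ \ (j>n)\}.$$

Let $b=O(\delta)$, let $v$ lie in a compact set not containing $0$, and let $b^\perp$ be the part of $b$ orthogonal to $v$. The vectors $Xv$ and $Xb^\perp$ are independent. Substituting $Xv=\delta y$ in the Gaussian integral gives, uniformly,
$$\mathbb E(|b|_X^2-|v|_X^2)^+=\gamma_B|b^\perp|^{B+2}|v|^{-B}+o(\delta^{B+2}),\qquad\gamma_B>0 .$$
On the sources $e_i\pm\delta u$, the improvement of the winner over module $i$ is at most the sum of the improvements offered by the other modules separately. With $V_0=n(n-1)2^{-B/2}$, we obtain on $\mathcal K$
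$$nL\ge n\delta^2+\sum_{i\le n}|w_i-e_i|^2-\gamma_B\delta^{B+2}\Big(V_0+\sum_{j>n}V(w_j)+o(1)\Big).\tag{9}$$

Now put $w_i=e_i$ for $i\le n$. Place the other modules at fixed points orthogonal to $u$, such that no $e_i$ is collinear with two other modules. Choose them so close to $\bar e$ that
$$\sum_{j>n}V(w_j)>(n-1)V(\bar e)+\max_{|v-\bar e|=\rho}V(v).$$
Two modules simultaneously beat module $i$ on its sources with probability $O(\delta^{2B})$, and such blocks contribute $o(\delta^{B+2})$. So (9) is an equality at this configuration. On $\partial\mathcal K$, either some $w_j$ lies on the sphere $|v-\bar e|=\rho$, or some $|w_i-e_i|^2=\delta^{5/2}\gg\delta^{B+2}$. In both cases (9) gives a strictly larger loss for small $\delta$. ∎

**Group B: long blocks.** Very long blocks allow two modules to settle on one source and share its noise. The order $\log(1/\sigma)$ in Theorem 1 is therefore optimal, however the small decay rate is chosen.

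**Theorem 4** *Assume A1, A2 and $m=K\ge3$. Let $\theta_1,\theta_2$ be a closest pair of sources, and suppose that $|\theta_1-\theta_2|<\min(|\theta_1|,|\theta_2|)$. There is $\alpha>0$, depending on the sources and $\kappa$, such that a trap exists whenever $0<\sigma,\varepsilon\le\alpha$ and $B\ge\alpha^{-1}\log(1/\sigma)$.*

*Proof.* Constants in this proof depend on the sources and $\kappa$. Put $\mu_2=(\pi_1\theta_1+\pi_2\theta_2)/(\pi_1+\pi_2)$, and $\mu_i=\theta_i$ for $i\ge3$. Choose $s$ with
$$\max(|\theta_1-\mu_2|,|\theta_2-\mu_2|)<s<|\theta_1-\theta_2| .$$
For a small fixed $\rho$, let
$$\mathcal K=\{w:\ |w_i-\mu_i|\le\rho\ \ (i\ge2),\quad|w_1|\le2,\quad|w_1-\theta_1|\ge s,\quad|w_1-\theta_2|\ge s\}.$$
Throughout $\mathcal K$, module 2 is nearest to both $\theta_1$ and $\theta_2$.

Let $\ell$ be the least loss attainable when module 1 is deleted, sources 1 and 2 always go to module 2, and each source $i\ge3$ goes to module $i$. It is attained at points $v_i=\mu_i+O(\varepsilon)$. Adding module 1 at the origin gives $L\le\ell$.

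Alternatively, put modules 1 and 3 at $v_3\pm\lambda u$, with $|u|=1$. With $a=v_3-\theta_3-\sigma e_0$, the loss on source 3 changes by $\lambda^2-2\lambda\,\mathbb E|\langle a,u\rangle_X|$. By the symmetry of $\xi$, $\mathbb E|\langle a,u\rangle_X|\ge c\sigma/\sqrt B$. Taking $\lambda=c\sigma/\sqrt B$, we conclude that
$$\min_{\mathcal K}L\le\ell-(c_1\sigma^2/B-3\varepsilon)^+ .\tag{10}$$

On $\mathcal K$, F1 gives $L=\sum_i\pi_i\min_j|w_j-\theta_i|^2+O(\varepsilon+\sigma^2+B^{-1/2})$. For small $\alpha$, therefore, $L>\ell$ unless every $\mu_i$ has a module within distance $\rho/4$.

Consider a boundary point at which every $\mu_i$ has such a module. These $K-1$ modules have no tight constraint, so the remaining module has one. It is thus at distance at least $\rho$ from the origin and from each $\theta_i$ with $i\ge3$, and at least $s$ from $\theta_1$ and $\theta_2$. Every source then has a nearest module by a fixed margin, and F2 and (4) give
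$$L\ge\ell+\varepsilon\rho^2-e^{-c_2B}.$$
This exceeds the right side of (10) by at least $c_1\rho^2\sigma^2/(3B)-e^{-c_2B}$. That quantity is positive for small $\alpha$, because $\sigma\ge e^{-\alpha B}$ and $B$ is large. ∎

## 5 Conclusion

Under A1, A2 and (2), with generic anchors near the origin, parallel data allocation gives every source its own module almost surely, for any number of sources and from any initial state. The tendency to specialize, which was assumed in [1], is here derived from the training law. Blocks which are too short or too long can both produce traps, and the upper limit on their length has order $\log(1/\sigma)$.

The result is asymptotic. We give no rate of convergence, the anchor radius $r$ is not explicit, and the exponents in (2) are far too large to serve as design rules. The proof also uses the weight decay, the independence of the inputs, and the fact that switches occur only between blocks. It does not cover the nonlinear autoregressive sources in the experiments of [1].

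## References

[1] V. Petridis and A. Kehagias, "Unsupervised Time Series Segmentation by Predictive Modular Neural Networks", Proc. ICANN, 1998.

[2] A. Kehagias and V. Petridis, "Time-Series Segmentation Using Predictive Modular Neural Networks", Neural Computation, 1997, vol. 9.

[3] K. Pawelzik, J. Kohlmorgen and K.-R. Müller, "Annealed Competition of Experts for a Segmentation and Classification of Switching Dynamics", Neural Computation, 1996, vol. 8.

[4] L. Bako, K. Boukharouba, E. Duviella and S. Lecoeuche, "A Recursive Identification Algorithm for Switched Linear/Affine Models", Nonlinear Analysis: Hybrid Systems, 2011, vol. 5.

[5] Z. Du, N. Ozay and L. Balzano, "A Robust Algorithm for Online Switched System Identification", arXiv:1805.01111.

[6] A. Ghosh, J. Chung, D. Yin and K. Ramchandran, "An Efficient Framework for Clustered Federated Learning", Proc. NeurIPS, 2020.

[7] J. Kwon and C. Caramanis, "EM Converges for a Mixture of Many Linear Regressions", arXiv:1905.12106.

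[8] Y. Liu, Z. Liu and L. Guo, "Global Convergence of Online Identification for Mixed Linear Regression", arXiv:2311.18506.

[9] L. Su, J. Xu and P. Yang, "Global Convergence of Federated Learning for Mixed Regression", arXiv:2206.07279.

[10] "Learning Mixtures of Linear Regressions in Polynomial Time", arXiv:2612.50967.

[11] D. E. Rumelhart and D. Zipser, "Feature Discovery by Competitive Learning", Cognitive Science, 1985, vol. 9.

[12] D. Pollard, "A Central Limit Theorem for k-Means Clustering", Annals of Probability, 1982, vol. 10.

[13] W. Qian, Y. Zhang and Y. Chen, "Structures of Spurious Local Minima in k-Means", IEEE Transactions on Information Theory, 2022, vol. 68.

[14] J. MacQueen, "Some Methods for Classification and Analysis of Multivariate Observations", Proc. Fifth Berkeley Symposium, 1967.

[15] G. Pagès, "A Space Quantization Method for Numerical Integration", Journal of Computational and Applied Mathematics, 1998, vol. 89.

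[16] R. Pemantle, "Nonconvergence to Unstable Points in Urn Models and Stochastic Approximations", Annals of Probability, 1990, vol. 18.

[17] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade and M. I. Jordan, "How to Escape Saddle Points Efficiently", Proc. ICML, 2017.

[18] L. Lovász and S. Vempala, "The Geometry of Logconcave Functions and Sampling Algorithms", Random Structures and Algorithms, 2007, vol. 30.

[19] G. Pisier, "Probabilistic Methods in the Geometry of Banach Spaces", Lecture Notes in Mathematics, 1986, vol. 1206.

[20] A. Carbery and J. Wright, "Distributional and $L^q$ Norm Inequalities for Polynomials over Convex Bodies in $\mathbb R^n$", Mathematical Research Letters, 2001, vol. 8.

[21] H. Robbins and D. Siegmund, "A Convergence Theorem for Non Negative Almost Supermartingales and Some Applications", in Optimizing Methods in Statistics, Academic Press, 1971.
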